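\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\grad}{\nabla}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumption*}{Assumption}

\title{A Short Proof of the Diffusion Limit of Random Walk Metropolis for Block-I.I.D.\ Targets via a Pathwise Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
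This work gives an elementary proof of the main theorem of \citet{negrea2019}: for a block I.I.D.\ target whose log-density has a Lipschitz gradient, stationary Random Walk Metropolis (RWM) with any proposal shaping converges to a product of Langevin diffusions. We compare each accept/reject decision with the one that would be made if the blocks under study were ignored. Under the modified decisions, the accepted increments of those blocks add up exactly to a Brownian motion read at a random time. The rare disagreements between the two decisions supply the drift. The inequalities of Doob and Gronwall then give convergence in probability, uniformly on bounded time intervals. No tightness argument, central limit theorem, or convergence theorem for generators or Dirichlet forms is needed.
\end{abstract}

\section{Introduction}

\subsection{Optimal scaling \& the diffusion limit}
The RWM algorithm samples from a target density by proposing Gaussian increments and accepting each with a probability given by a ratio of target densities. The familiar advice to tune it to accept about $23.4\%$ of proposals rests on a limit theorem. For a product target of growing dimension, each component of the chain approaches a Langevin diffusion, and that acceptance rate makes the diffusion fastest. \citet{negrea2019} proved such a theorem for products of multivariate blocks and shaped proposals, assuming only that $\grad\log\pi$ is Lipschitz, where $\pi$ is the density of a block.

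The existing proofs of such limits estimate one step of the chain and then appeal to a general convergence theory for stochastic processes. Here that second stage is replaced by an identity. Call the blocks being followed the \emph{head} and the others the \emph{tail}. Let $\xi_j$ be the increment proposed for the head at step $j$, and let $A_j$ be the acceptance indicator. Let $\tilde A_j$ be the indicator obtained by running the same test on the tail alone. Since $\tilde A_j$ does not look at $\xi_j$, the chain can be built from a Brownian motion $W$ in such a way that the displacement of the head is
\[
 \sum_{j<n}A_j\xi_j \;=\; W\Bigl(h\sum_{j<n}\tilde A_j\Bigr)+\sum_{j<n}(A_j-\tilde A_j)\xi_j ,
\]
where $h$ is the proposal variance. The noise of the limiting diffusion is thus present exactly in every dimension, and the two sums on the right require only a law of large numbers.

The contributions of this work are (i) a short, self-contained proof of the finite and infinite dimensional convergence theorems of \citet{negrea2019} under the same single assumption, and (ii) an explicit coupling under which the finite dimensional convergence holds in probability, locally uniformly in time.

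\subsection{Outline of this work}
Subsection~\ref{subsec:previous} reviews the earlier proofs and what is borrowed from them, and Subsection~\ref{subsec:notation} fixes the setting. Section~\ref{sec:results} states the finite dimensional theorem, deduces the infinite dimensional one, and recalls the consequence for tuning. Section~\ref{sec:proof} proves the finite dimensional theorem. The three facts about $\pi$ that it uses are proved in Section~\ref{sec:gll}.

\subsection{Previous work}\label{subsec:previous}
The original diffusion limit is due to \citet{roberts1997}, for univariate blocks under additional smoothness and moment conditions. That paper shows that the generators converge uniformly on sets which the chain is unlikely to leave, and then applies the theory in \citet{ethier1986}. Separating the first component from the rest of the log acceptance ratio goes back to that paper, as do the Gaussian integrals \eqref{eq:gauss} below.

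The theorems proved here are those of \citet{negrea2019}, who follows the generator method in the form given by \citet{neal2006}. That proof intersects four ``large sets'', each of which must fail with probability $o(1/d)$. It also uses almost-everywhere Hessians and an integration by parts formula derived from geometric measure theory. We need none of these. The observation that $\grad\log\pi$ is automatically sub-Gaussian is also Negrea's. The one-line derivation of it in Section~\ref{sec:gll} is not new either; see \citet{negrea2022} and \citet{altschuler2024}.

\citet{zanella2017} treat univariate blocks by Mosco convergence of Dirichlet forms, with a capacity criterion for convergence of paths. They split the log acceptance ratio into a conditionally Gaussian linear term and a remainder of vanishing variance. Lemma~\ref{lem:tail} uses the same splitting.

\citet{durmus2017}, again for univariate blocks, work with estimates in mean under the stationary law and avoid second derivatives, as we do. They then prove tightness and identify the limit points through a martingale problem. Their method also covers certain non-Lipschitz gradients, which lie outside both the theorem considered here and our method.

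That the mean of a small log acceptance ratio is asymptotically minus half its variance, by symmetry alone, is known from \citet{beskos2013} and \citet{vogrinc2021}. Proposition~\ref{prop:gll}(c) is an instance. \citet{dobson2026} use this principle to give a simple treatment of limiting acceptance rates and squared jumping distances for multivariate blocks. Those results concern a single step of the chain. Acceptance indicators with one component left out also appear in the single-step calculations of \citet{beskos2013}.

The closest argument to ours is that of \citet{mattingly2012}, for targets having a density with respect to a Gaussian measure. They regard RWM as an approximate Euler scheme and estimate its drift and covariance. They then prove an invariance principle for its noise with a martingale central limit theorem, and conclude by continuity of the It\^o map, which comes from Gronwall's inequality. We keep their viewpoint and their last step. The coupling replaces the invariance principle, and replaces the covariance estimate by the convergence of one conditional probability. It rests on the optional skipping principle of \citet{doob1936}, and we have not found it used for this problem before.

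\subsection{Notation and Definitions}\label{subsec:notation}
Let $\pi$ be a probability density on $\RR^k$ and let $\Pi_d=\pi^{\otimes d}$. For $x\in\RR^{kd}$, write $x^{(i)}\in\RR^k$ for its $i$th block and $x^{(1):(r)}$ for its first $r$ blocks. The Euclidean norm is $|\cdot|$, the Frobenius product of matrices is written with a colon, and $\Phi$ is the standard normal distribution function.

\begin{assumption*}[A1]
The gradient $g=\grad\log\pi$ exists and is $L$-Lipschitz on $\RR^k$.
\end{assumption*}

Define the log density ratio and its first order remainder by
\[
 \epsilon(x,z)=\log\frac{\pi(x+z)}{\pi(x)},\qquad R(x,z)=\epsilon(x,z)-g(x)\cdot z .
\]

\begin{proposition}[Consequences of (A1)]\label{prop:gll}
Assume (A1) and let $X\sim\pi$.
\begin{enumerate}[label=(\alph*)]
\item $|R(x,z)|\le L|z|^2/2$ for all $x,z\in\RR^k$.
\item $g(X)$ has finite moments of all orders, $\EE g(X)=0$, and $\EE|g(X)|^2>0$.
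\item If $Z\sim\Nn(0,hI_k)$ is independent of $X$, then $\EE R(X,Z)=-\frac h2\,\EE|g(X)|^2+O(h^{3/2})$ as $h\to0$.
\end{enumerate}
\end{proposition}

Fix a scale $l>0$ and a symmetric positive definite $k\times k$ shaping matrix $\Lambda$, and put
\[
 \Sigma=\Var_{X\sim\pi}\bigl(g(X)\bigr),\qquad a_\Lambda(l)=2\Phi\Bigl(-\tfrac12\, l\sqrt{\Sigma:\Lambda}\Bigr).
\]
For $d\ge2$, the RWM process $\vX_d$ starts from $\Pi_d$ and makes proposals at the times of a Poisson process of rate $kd$. From the state $x$ it draws $Z\sim\Nn\bigl(0,\frac{l^2}{d-1}I_d\otimes\Lambda\bigr)$ and moves to $x+Z$ with probability $1\wedge\bigl(\Pi_d(x+Z)/\Pi_d(x)\bigr)$. Otherwise it stays at $x$. By detailed balance, each such step preserves $\Pi_d$.

The limit $\vX^\infty$ is a sequence of independent copies of the solution of the Lipschitz equation
\begin{equation}\label{eq:sde}
 d\vX(t)=\tfrac12\,kl^2a_\Lambda(l)\,\Lambda\, g(\vX(t))\,dt+\sqrt{kl^2a_\Lambda(l)}\;\Lambda^{1/2}\,dW(t),\qquad \vX(0)\sim\pi ,
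\end{equation}
where $W$ is a standard Brownian motion independent of $\vX(0)$. Its first $r$ blocks form $\vX^r$, the diffusion with initial law $\pi^{\otimes r}$ and generator\footnote{This generator is how \citet{negrea2019} defines the limit. The stochastic differential equation displayed next to it in that paper runs at twice this speed; \eqref{eq:sde} is the equation that matches the generator.}
\[
 G^{l,\Lambda}f=\tfrac12\,kl^2a_\Lambda(l)\Bigl([I_r\otimes\Lambda]:\grad^2f+\grad\log\pi^{\otimes r}\cdot[I_r\otimes\Lambda]\grad f\Bigr).
\]

\section{Main Results}\label{sec:results}

\subsection{Weak Convergence in the Skorohod Topology}

\begin{theorem}[Finitely many blocks]\label{thm:main}
Assume (A1) and fix $r\in\NN$. The processes $\vX_d$, $d>r$, and $\vX^r$ can be constructed on one probability space so that, for every $T<\infty$,
\[
 \sup_{t\le T}\bigl|\vX_d^{(1):(r)}(t)-\vX^r(t)\bigr|\longrightarrow0\quad\text{in probability as }d\to\infty .
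\]
In particular, $\vX_d^{(1):(r)}$ converges weakly to $\vX^r$ in the Skorohod topology.
\end{theorem}

The last assertion is Theorem 2.1 of \citet{negrea2019}. It follows from the first because locally uniform convergence implies Skorohod convergence. The first is proved in Section~\ref{sec:proof}.

Next let $\vY_d=(\vX_d,0,0,\dots)$, and give $\RR^\infty$ the metric $\rho(x,y)=\sum_{i\ge1}2^{-i}(|x_i-y_i|\wedge1)$. The following is Theorem 2.3 of \citet{negrea2019}.

\begin{theorem}[All blocks]\label{thm:infinite}
Under (A1), $\vY_d$ converges weakly to $\vX^\infty$ in the Skorohod topology of $(\RR^\infty,\rho)$.
\end{theorem}

\begin{proof}
Let $P_r$ set all coordinates after the first $rk$ to zero, so that $\rho(x,P_rx)\le2^{-rk}$. The usual Skorohod metric \citep[Section 3.5]{ethier1986} is at most the uniform distance. So for $F$ bounded and $1$-Lipschitz in that metric,
\[
 |\EE F(\vY_d)-\EE F(\vX^\infty)|\le2\cdot2^{-rk}+|\EE F(P_r\vY_d)-\EE F(P_r\vX^\infty)| .
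\]
The last term tends to $0$ as $d\to\infty$ by Theorem~\ref{thm:main}. Now let $r\to\infty$, and recall that bounded Lipschitz functions determine weak convergence.
\end{proof}

\subsection{Optimal Scaling}

\begin{lemma}[Limiting acceptance rate]\label{lem:acc}
Under (A1), the stationary acceptance probability of $\vX_d$ tends to $a_\Lambda(l)$.
\end{lemma}

This is proved at the end of Subsection~\ref{subsec:step}. The tuning rule then follows as in \citet{roberts1997} and \citet{negrea2019}. With $\omega=\frac12 l\sqrt{\Sigma:\Lambda}$, the speed $kl^2a_\Lambda(l)$ equals $8k\,\omega^2\Phi(-\omega)/(\Sigma:\Lambda)$. For any fixed $\Lambda$ it is largest at $\omega\approx1.19$, where the acceptance rate is $2\Phi(-\omega)\approx0.234$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Definitions}
We may assume that $l=1$ and $\Lambda=I_k$. Indeed, let $M=l\Lambda^{1/2}$ and apply $M^{-1}$ to every block. The new block density has log-gradient $y\mapsto Mg(My)$, which is Lipschitz and has mean square $l^2\,\Sigma:\Lambda$. Hence the constant $a_\Lambda(l)$ is preserved, and both $\vX_d$ and \eqref{eq:sde} become their counterparts for the new density with $l=1$ and $\Lambda=I_k$. Set
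\[
 h=\frac1{d-1},\qquad s^2=\EE_\pi|g|^2\in(0,\infty),\qquad a=2\Phi(-s/2),\qquad b=\grad\log\pi^{\otimes r},
\]
and note that $b$ is $L$-Lipschitz. All limits are taken as $d\to\infty$, and dependence on $d$ is mostly left out of the notation.

One stationary step of the algorithm uses independent variables $X\sim\Pi_d$, $Z\sim\Nn(0,hI_{kd})$ and $U$ uniform on $(0,1)$. Write $Q=X^{(1):(r)}$ for the head and $\xi=Z^{(1):(r)}$ for its proposed increment. The head and the tail contribute
\[
 H=\sum_{i\le r}\epsilon(X^{(i)},Z^{(i)}),\qquad B=\sum_{i>r}\epsilon(X^{(i)},Z^{(i)})
\]
to the log acceptance ratio. By Proposition~\ref{prop:gll}(a),
\begin{equation}\label{eq:head}
 |H-b(Q)\cdot\xi|\le L|\xi|^2/2 .
\end{equation}
Define the true decision, the decision of the tail alone, and the resulting correction by
\[
 A=\one\{U\le e^{B+H}\},\qquad \tilde A=\one\{U\le e^{B}\},\qquad D=(A-\tilde A)\,\xi .
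\]
The head moves by $A\xi=\tilde A\xi+D$.

\subsection{A Single Step}\label{subsec:step}

\begin{lemma}[The tail contribution is nearly Gaussian]\label{lem:tail}
For each $d$ there is a variable $\Gamma\sim\Nn(-s^2/2,s^2)$, independent of $(X,\xi)$, such that $B-\Gamma\to0$ in probability.
\end{lemma}

\begin{proof}
Write
\[
 B=\sum_{i>r}g(X^{(i)})\cdot Z^{(i)}+\sum_{i>r}R(X^{(i)},Z^{(i)}).
\]
Given $(X,\xi)$, the first sum is centred Gaussian with variance $S^2=h\sum_{i>r}|g(X^{(i)})|^2$. It therefore equals $S\zeta$ with $\zeta\sim\Nn(0,1)$ independent of $(X,\xi)$. (On $\{S=0\}$, take $\zeta$ to be the last coordinate of $Z/\sqrt h$.) By the law of large numbers, $S\to s$ in probability.

The second sum has $d-r$ I.I.D.\ terms. Its mean tends to $-s^2/2$ by Proposition~\ref{prop:gll}(c), and its variance is $O(dh^2)=o(1)$ by Proposition~\ref{prop:gll}(a). Take $\Gamma=s\zeta-s^2/2$.
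\end{proof}

\begin{lemma}[Clock rate and drift]\label{lem:step}
We have
\[
 \text{(i) }\ \EE\bigl|\EE[\tilde A\mid X]-a\bigr|=o(1),\qquad
 \text{(ii) }\ \EE|D|^2=o(h),\qquad
 \text{(iii) }\ \EE\bigl|\EE[D\mid X]-\tfrac{ah}2\,b(Q)\bigr|=o(h).
\]
\end{lemma}

\begin{proof}
The function $\psi(t)=1\wedge e^t$ is $1$-Lipschitz and is a primitive of $\psi'(t):=e^t\one\{t<0\}$. The density $p$ of $\Gamma$ satisfies $e^tp(t)=p(-t)$, so
\begin{equation}\label{eq:gauss}
 \EE\psi'(\Gamma)=\PP(\Gamma>0)=a/2,\qquad \EE\psi(\Gamma)=\EE\psi'(\Gamma)+\PP(\Gamma>0)=a .
\end{equation}

(i) We have $\EE[\tilde A\mid X]-a=\EE[\psi(B)-\psi(\Gamma)\mid X]$. The difference $\psi(B)-\psi(\Gamma)$ is bounded and tends to $0$ in probability, hence in $L^1$.

(ii) Given $(X,Z)$, the event $A\ne\tilde A$ has probability $|\psi(B+H)-\psi(B)|\le|H|$. So by \eqref{eq:head}, $\EE|D|^2\le\EE\bigl[|H|\,|\xi|^2\bigr]=O(h^{3/2})$.

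(iii) Integrating out $U$ gives
\[
 \EE[D\mid X,Z]=\bigl(\psi(B+H)-\psi(B)\bigr)\xi=KH\xi,\qquad K:=\int_0^1\psi'(B+\theta H)\,d\theta\in[0,1].
\]
Let $\delta=|B-\Gamma|+|H|$, which tends to $0$ in probability. Since $\psi'$ is $1$-Lipschitz on each side of the origin,
\[
 |K-\psi'(\Gamma)|\le\delta+\one\{|\Gamma|\le\delta\}.
\]
The law of $\Gamma$ is fixed and has no atom at $0$. So $K-\psi'(\Gamma)\to0$ in probability and, being bounded, in $L^2$.

Because $\Gamma$, $X$ and $\xi$ are independent, \eqref{eq:gauss} gives $\frac{ah}2b(Q)=\EE[\psi'(\Gamma)\,(b(Q)\cdot\xi)\,\xi\mid X]$. By \eqref{eq:head} and the Cauchy--Schwarz inequality, the left side of (iii) is therefore at most
\[
 \EE\Bigl[\bigl|KH-\psi'(\Gamma)\,b(Q)\cdot\xi\bigr|\,|\xi|\Bigr]
 \le\frac L2\,\EE|\xi|^3+\|K-\psi'(\Gamma)\|_{L^2}\bigl(\EE|b(Q)|^2\,\EE|\xi|^4\bigr)^{1/2}=o(h).\qedhere
\]
\end{proof}

Lemma~\ref{lem:acc} follows, since $|\EE A-a|\le\EE|H|+|\EE\tilde A-a|\to0$.

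\subsection{Building the Chain from a Brownian Motion}
Take the following objects, all independent:
\begin{itemize}
\item an infinite sequence of blocks with law $\pi$, the first $d$ of which form $X_0$;
\item a standard Brownian motion $W$ in $\RR^{rk}$ and a unit rate Poisson process $N$;
\item for each $d$ and each $n\ge0$, a tail increment $\eta_n\sim\Nn(0,hI_{k(d-r)})$, a spare head increment $\hat\xi_n\sim\Nn(0,hI_{rk})$, and a uniform variable $U_n$.
\end{itemize}
A subscript $n$ on $Q$, $A$, $\tilde A$ or $D$ will mean that it is computed from $(X_n,Z_n,U_n)$. Set $\tau_0=0$. At step $n$, first compute $\tilde A_n$, which requires only $(X_n,\eta_n,U_n)$. Then put
\[
 \xi_n=\begin{cases}W(\tau_n+h)-W(\tau_n)&\text{if }\tilde A_n=1,\\ \hat\xi_n&\text{if }\tilde A_n=0,\end{cases}
 \qquad\quad
 \begin{aligned}
 Z_n&=(\xi_n,\eta_n),\\ X_{n+1}&=X_n+A_nZ_n,\\ \tau_{n+1}&=\tau_n+h\tilde A_n .
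 \end{aligned}
\]

We check that this is the RWM chain. Let $\Ff_n=\sigma(X_0,(Z_j,U_j)_{j<n})$ and $\Gg_n=\Ff_n\vee\sigma(\eta_n,U_n)$. The pair $(\eta_n,U_n)$ is not used before step $n$, so it is independent of $\Ff_n$. The steps before $n$ do not use $\hat\xi_n$, and they read $W$ only on $[0,\tau_n]$. Hence, for $E\in\Gg_n$, $m\le n$ and $i\in\{0,1\}$, the event $E\cap\{\tau_n=mh,\ \tilde A_n=i\}$ is independent of both $W(mh+h)-W(mh)$ and $\hat\xi_n$. Both of these have law $\Nn(0,hI_{rk})$. Summing over $m$ and $i$ shows that $\xi_n$ has this law and is independent of $\Gg_n$.

Thus $(Z_n,U_n)$ has the law of $(Z,U)$ and is independent of $\Ff_n$. It follows that $(X_n)$ is the stationary RWM chain, that every $(X_n,Z_n,U_n)$ has the law of $(X,Z,U)$, and that we may take $\vX_d(t)=X_{N(kdt)}$. Moreover $\tilde A_j\xi_j=W(\tau_{j+1})-W(\tau_j)$, which telescopes to give the exact identity
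\begin{equation}\label{eq:identity}
 Q_n=Q_0+W(\tau_n)+\sum_{j<n}D_j .
\end{equation}

\subsection{Comparing the Paths}
Since $b$ is Lipschitz, Picard iteration gives a unique continuous solution of
\begin{equation}\label{eq:V}
 V(t)=Q_0+W(t)+\frac12\int_0^tb(V(u))\,du .
\end{equation}
It does not depend on $d$, and by Brownian scaling we may take $\vX^r(t)=V(kat)$. Put $t_n=ahn$ and fix $T<\infty$.

\textbf{Averaging.} Let $C_j$ denote either $h(\tilde A_j-a)$ or $D_j-\frac{ah}2b(Q_j)$. In both cases $C_j$ is $\Ff_{j+1}$-measurable and $\EE[C_j\mid\Ff_j]=\EE[C_j\mid X_j]$. By Lemma~\ref{lem:step}, both $\EE|\EE[C_0\mid X_0]|$ and $\EE|C_0|^2$ are $o(h)$. Split each $C_j$ into its conditional mean and a martingale difference. Stationarity and Doob's inequality ($\EE\max_{n\le m}|M_n|^2\le4\,\EE|M_m|^2$ for a square integrable martingale $(M_n)$) give
\begin{equation}\label{eq:doob}
 \EE\max_{n\le T/h}\Bigl|\sum_{j<n}C_j\Bigr|\le\frac Th\,\EE\bigl|\EE[C_0\mid X_0]\bigr|+2\Bigl(\frac Th\,\EE|C_0|^2\Bigr)^{1/2}\longrightarrow0 .
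\end{equation}
For the first choice of $C_j$, the sum in \eqref{eq:doob} is $\tau_n-t_n$.

\textbf{Gronwall's inequality.} Subtracting \eqref{eq:V} from \eqref{eq:identity} gives
\[
 Q_n-V(t_n)=\frac{ah}2\sum_{j<n}\bigl[b(Q_j)-b(V(t_j))\bigr]+e_n,
\]
where
\[
 e_n=\bigl[W(\tau_n)-W(t_n)\bigr]+\sum_{j<n}\Bigl[D_j-\frac{ah}2b(Q_j)\Bigr]+\frac12\sum_{j<n}\int_{t_j}^{t_{j+1}}\bigl[b(V(t_j))-b(V(u))\bigr]du .
\]
For $n\le T/h$ all the times here lie in $[0,T]$, where $W$ and $b\circ V$ are uniformly continuous. So each of the three terms of $e_n$ tends to $0$ in probability, uniformly in $n\le T/h$: the first by \eqref{eq:doob} and continuity of $W$, the second by \eqref{eq:doob}, and the third by continuity of $b\circ V$. Thus $e^*:=\max_{n\le T/h}|e_n|\to0$ in probability. Since $a\le1$, for $n\le T/h$ we have
\[
 |Q_n-V(t_n)|\le e^*+\frac{Lh}2\sum_{j<n}|Q_j-V(t_j)| .
\]
Induction on $n$ gives $|Q_n-V(t_n)|\le(1+Lh/2)^n\,e^*$. Hence, for every $T$,
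\begin{equation}\label{eq:discrete}
 \max_{n\le T/h}|Q_n-V(t_n)|\le\exp(LT/2)\,e^*\longrightarrow0\quad\text{in probability.}
\end{equation}

\textbf{The Poisson clock.} Almost surely $N(u)/u\to1$ as $u\to\infty$, and so $\sup_{t\le T}|hN(kdt)-kt|\to0$. In particular $N(kdT)\le(kT+1)/h$ for all large $d$, and then
\[
 \sup_{t\le T}\bigl|\vX_d^{(1):(r)}(t)-\vX^r(t)\bigr|
 \le\max_{n\le(kT+1)/h}|Q_n-V(t_n)|+\sup_{t\le T}\bigl|V(ahN(kdt))-V(akt)\bigr| .
\]
The first term tends to $0$ in probability by \eqref{eq:discrete}. The second tends to $0$ almost surely by continuity of $V$. This proves Theorem~\ref{thm:main}.\qed

\section{Properties of Grad-Log-Lipschitz Densities}\label{sec:gll}

\begin{proof}[Proof of Proposition~\ref{prop:gll}]
(a) Apply (A1) to $R(x,z)=\int_0^1\bigl(g(x+\theta z)-g(x)\bigr)\cdot z\,d\theta$.

(b) For every $z\in\RR^k$,
\begin{equation}\label{eq:mass}
 \EE\, e^{\epsilon(X,z)}=\int\pi(x+z)\,dx=1 .
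\end{equation}
With (a), this gives $\EE\,e^{g(X)\cdot z}\le e^{L|z|^2/2}$, so all moments of $g(X)$ are finite. Jensen's inequality then gives $z\cdot\EE g(X)\le L|z|^2/2$ for all $z$, which forces $\EE g(X)=0$. Finally, $g$ is continuous and $\pi$ is positive, so $\EE|g(X)|^2=0$ would make $\pi$ constant on $\RR^k$, which is impossible.

(c) Write $\epsilon=\epsilon(X,Z)=g(X)\cdot Z+R(X,Z)$. By (a) and (b),
\[
 \EE\epsilon=\EE R(X,Z),\qquad \EE\epsilon^2=h\,\EE|g(X)|^2+O(h^{3/2}),\qquad \EE|\epsilon|^3=O(h^{3/2}).
\]
We have $\pi(x)e^{\epsilon(x,z)}=\pi(x+z)$ and $\epsilon(x+z,-z)=-\epsilon(x,z)$, and the law of $Z$ is symmetric. The substitution $(x,z)\mapsto(x+z,-z)$ therefore shows that $\EE[|\epsilon|^3e^\epsilon]=\EE|\epsilon|^3$. Now take expectations in Taylor's bound
\[
 \bigl|e^\epsilon-1-\epsilon-\tfrac12\epsilon^2\bigr|\le\tfrac16|\epsilon|^3(1+e^\epsilon).
\]
Since $\EE e^\epsilon=1$ by \eqref{eq:mass}, we obtain $|\EE\epsilon+\frac12\EE\epsilon^2|\le\frac13\EE|\epsilon|^3=O(h^{3/2})$, which gives the claim.
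\end{proof}

\end{document}
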